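# Sparse Violations of Diminishing Returns: Conditionally Tight Ratios for Monotone Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supermodular dependency graph of a set function joins two elements if one of them can raise the marginal gain of the other. Its maximum degree $d$ is the supermodular degree. For monotone nonnegative functions under a cardinality constraint, Feldman and Izsak obtained the approximation ratio $1-e^{-1/(d+1)}$.

For every fixed $d\ge2$ we obtain $1-e^{-2/d}-\varepsilon$, also under a knapsack constraint. This is best possible if the Unique Games Conjecture holds and $\mathtt{NP}\not\subseteq\mathtt{BPP}$. More generally, fix $\rho\ge1$ and suppose that every subgraph of the dependency graph has at most $\rho$ edges per vertex. Then we obtain $1-e^{-1/\rho}-\varepsilon$ under a cardinality constraint, whatever the degrees are. For every integer $\rho$, this is best possible assuming only $\mathtt{NP}\not\subseteq\mathtt{BPP}$.

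## 1 Introduction

For monotone submodular functions, the problem

$$\max_{|S|\le k} f(S) \tag{1}$$

is well understood. The greedy algorithm has ratio $1-e^{-1}$ [NWF78], and any better constant is $\mathtt{NP}$-hard to achieve [Fei98]. Many objectives, however, have diminishing returns only up to some exceptions.

Consider a shop with room for $k$ products. Most products compete: a tenth kind of coffee attracts fewer new customers than the first. A few pairs help each other, such as a machine and the capsules that fit it. Each product has few such partners, yet a single pair can make the standard greedy algorithm arbitrarily bad.

Feige and Izsak [FI13] record these pairs in a graph $G_f$ and call its maximum degree $d(f)$ the *supermodular degree*. In Haupt's classification [Hau15], this is a "how often"-approach to relaxing submodularity. The known ratio for (1) is $1-e^{-1/(d(f)+1)}$ ([FI14], see [Hau15, Remark 3.8]). We ask which constant takes the place of $1-e^{-1}$ on each level of this hierarchy.

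The answer is governed by the *density* $\rho(f)$ of $G_f$, the largest number of edges per vertex in a subgraph. Table 1 summarizes the results. They concern sparse complementarities, and give no constant ratio for objectives such as sum-dispersion, whose dependency graph is complete.

| Class | Ratio of [FI14] | Our ratio, minus $\varepsilon$ | Hard to exceed by $\varepsilon$ |
|---|---|---|---|
| $d(f)\le d$, $d\in\{1,2\}$ | $1-e^{-1/(d+1)}$ | $1-e^{-1}$ | $1-e^{-1}$ [Fei98] |
| $d(f)\le d$, $d\ge3$ | $1-e^{-1/(d+1)}$ | $1-e^{-2/d}$ | $1-e^{-2/d}$ with UGC, $1-e^{-3/d}$ without |
| $\rho(f)\le\rho$, $\rho\in\mathbf N$ | | $1-e^{-1/\rho}$ | $1-e^{-1/\rho}$ |

Table 1: Ratios for (1) with $f$ monotone and nonnegative, and $d,\rho,\varepsilon$ fixed. The last column assumes $\mathtt{NP}\not\subseteq\mathtt{BPP}$. UGC is the Unique Games Conjecture.

Section 2 contains definitions and earlier work. In section 3 we analyze the algorithm (Theorem 3.5). In section 4 we prove the matching hardness (Theorem 4.4). There we also show that, under the Small-Set Expansion Hypothesis and $\mathtt{NP}\not\subseteq\mathtt{BPP}$, the threshold for $k$-Dense Subgraph in graphs of maximum degree $d\ge2$ is $2/d$. Knapsack constraints are treated in Appendix A.

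## 2 Preliminaries

Throughout, $V$ is a set of $n$ elements, $\mathbf N=\{1,2,\dots\}$ and $[q]=\{1,\dots,q\}$. The function $f\colon\mathcal P(V)\to\mathbf R_+$ is monotone. We write

$$\Delta^Qf(A):=f(A\cup Q)-f(A),\qquad \Delta^uf(A):=\Delta^{\{u\}}f(A).$$

In a graph or multigraph, $E(A)$ is the set of edges with both ends in $A$. Our algorithms for (1) access $f$ only through a value oracle.

**2.1 Definition (Dependency Graph, [FI13])** *Distinct $u,v\in V$ are adjacent in $G_f$ if and only if*

$$\Delta^uf(A\cup\{v\})>\Delta^uf(A)\quad\text{for some }A\subseteq V\setminus\{u,v\}.$$

*The supermodular degree $d(f)$ is the maximum degree of $G_f$.*

The condition is symmetric in $u$ and $v$, and $f$ is submodular exactly when $G_f$ has no edges.

**2.2 Definition (Density)** *With edges counted in $G_f$, let*

$$\rho(f):=\max\Big\{1,\ \max_{\varnothing\ne A\subseteq V}\frac{|E(A)|}{|A|}\Big\}.$$

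We have $\rho(f)\le\max\{1,d(f)/2\}$. Bounded density does not imply bounded degree: every forest has $\rho(f)=1$.

**2.3 Proposition (Local Formulation)** *If $C\subseteq D$ and $D\setminus C$ contains no neighbor of $u$, then $\Delta^uf(D)\le\Delta^uf(C)$.*

Proof: If $u\in D$, the left side is zero and the right side is nonnegative. Otherwise, add the elements of $D\setminus C$ to $C$ one at a time and apply Definition 2.1. ∎

Our reductions start from the following problem.

**2.4 Definition ($\ell$-to-1 Game)** *An $\ell$-to-1 game consists of a bipartite multigraph with sides $U,W$, alphabets $\Sigma,\Sigma'$, and an exactly $\ell$-to-1 map $\pi_c\colon\Sigma\to\Sigma'$ for each edge $c$. The edges are called constraints. A labeling $\varphi$ maps $U$ to $\Sigma$ and $W$ to $\Sigma'$. It satisfies $c=uw$ if $\pi_c(\varphi(u))=\varphi(w)$. The value of the game is the largest fraction of constraints satisfied by a labeling.*

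Let $(\mathrm H_\ell)$ be the following statement.

> For every $\delta>0$ there are alphabets over which it is $\mathtt{NP}$-hard to distinguish $\ell$-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.

Statement $(\mathrm H_1)$ is the Unique Games Conjecture [Kho02]. Statement $(\mathrm H_2)$ is known as the 2-to-1 Games Theorem with imperfect completeness:

**2.5 Theorem ([KMS17; Din+18; BKS19; KMS18])** *$(\mathrm H_2)$ holds.*

Both statements are often given with weighted constraints. Rounding the weights and using parallel constraints gives the form above.

**2.6 Remark (Earlier Work)** The algorithm of [FI14] greedily adds an element together with some of its neighbors. Given $G_f$, it runs in time $\mathrm{Poly}(n,2^{d(f)})$. The same paper rules out a ratio independent of $d(f)$ under the Small-Set Expansion Hypothesis. Chen, Teng and Zhang [CTZ19] extend the ratio of [FI14] to bounded *supermodular width* by adding arbitrary batches of bounded size. Our algorithm is a batched greedy algorithm as well. The improvement comes from Lemma 3.3.

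On the hardness side, our coverage gadget is a version of Feige's partition systems [Fei98]. The closest degree reduction is that of Lee and Manurangsi [LM24]. They use random sparsification to show that 2-CSPs with $d$ constraints per variable are Unique-Games-hard to approximate beyond $2/d$. We have to bound degrees in a graph on variable–label pairs, and to control arbitrary sets of such pairs. This is done in Lemma 4.2.

## 3 Greedy with Batches

We first cover an optimal solution by small sets whose gains add up to at least its own gain. We then compare the greedy choice with these sets.

### 3.1 Covers

Let $O\subseteq V$ be linearly ordered. For $B\subseteq O$ and $u\in O$, let $B_{<u}$ be the set of elements of $B$ that precede $u$. The *closure* of $B$ is

$$\overline B:=B\cup\{v\in O\mid v\text{ is adjacent in $G_f$ to some }u\in B\text{ with }v<u\}.$$

**3.1 Lemma** *If $B_1,\dots,B_p$ partition $O$, then for every $S\subseteq V$*

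$$\Delta^Of(S)\le\sum_{i=1}^p\Delta^{\overline{B_i}}f(S).$$

Proof: Fix $i$ and put $Q:=\overline{B_i}$. For $u\in B_i$, the set $O_{<u}\setminus Q_{<u}$ contains no neighbor of $u$. Monotonicity and Proposition 2.3 give

$$\Delta^Qf(S)=\sum_{u\in Q}\Delta^uf(S\cup Q_{<u})\ge\sum_{u\in B_i}\Delta^uf(S\cup Q_{<u})\ge\sum_{u\in B_i}\Delta^uf(S\cup O_{<u}).$$

Summed over $i$, the right side telescopes to $\Delta^Of(S)$. ∎

**3.2 Definition (Cover)** *A $(\tau,b)$-cover of $O$ is a linear order on $O$ together with a partition $B_1,\dots,B_p$ such that $|\overline{B_i}|\le b$ for all $i$ and $\sum_i|\overline{B_i}|\le\tau|O|$.*

The partition into singletons has total closure size $|O|+|E(O)|$. Merging closures that intersect saves almost all of the first summand.

**3.3 Lemma** *Let $\rho\ge\rho(f)$, $L\in\mathbf N$ and $h:=\lfloor2\rho\rfloor+1$. Every $O\subseteq V$ has a $(\rho+\frac1L,\,2h^2L)$-cover.*

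Proof: Every nonempty subgraph of $G_f$ has a vertex of degree at most $2\rho$. Repeatedly remove such a vertex from $G_f[O]$ and put it in the last free position. In the resulting order, each *star* $N_u:=\overline{\{u\}}$ has at most $h$ elements.

We partition each connected component $C$ of $G_f[O]$ separately. If $|C|<L$, then $C$ is a single part, and $|\overline C|=|C|\le\rho|C|$.

Let $|C|\ge L$. Define an auxiliary graph on $C$ as follows. For each $v\in C$, join the elements of $\{u\mid v\in N_u\}$ by a path, in any order. This graph has three properties.

- Its maximum degree is at most $2h$, because $u$ lies on $|N_u|$ of the paths.
- Adjacent elements have intersecting stars.
- It is connected, because for an edge $vu$ of $G_f[C]$ with $v<u$, both ends lie on the path of $v$.

Take a spanning tree of the auxiliary graph. Any tree of maximum degree at most $2h$ with more than $2hL$ vertices splits into two trees with at least $L$ vertices each. Indeed, root it at a leaf and cut off a minimal rooted subtree with at least $L$ vertices. That subtree has at most $1+(2h-1)(L-1)\le(2h-1)L$ vertices. Splitting repeatedly, we partition $C$ into subtrees $B$ with $L\le|B|\le2hL$. In particular, $|\overline B|\le2h^2L$.

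The stars of such a part can be listed so that each one after the first meets an earlier one. Hence

$$|\overline B|\le1+\sum_{u\in B}(|N_u|-1).$$

There are at most $|C|/L$ parts, and $\sum_{u\in C}(|N_u|-1)=|E(C)|\le\rho|C|$. So the closures have total size at most $(\rho+\frac1L)|C|$. ∎

### 3.2 The Approximation Ratio

Algorithm 1: Batch Greedy

```
Input:  f: P(V) → R+ monotone, integers 1 ≤ b ≤ k ≤ n
Output: P ⊆ V, |P| ≤ k
1  P ← ∅
2  while |P| ≤ k − b do
3      Q ← arg max { Δ^Q' f(P) / |Q'|  :  Q' ⊆ V ∖ P, 1 ≤ |Q'| ≤ b }
4      P ← P ∪ Q
5  return P
```

**3.4 Proposition** *If an optimal solution $O$ of (1) has a $(\tau,b)$-cover with $\tau\ge1$, then Algorithm 1 returns a feasible set $P$ with*

$$f(P)\ge\Big(1-\exp\Big(-\frac{k-b}{\tau k}\Big)\Big)f(O).$$

Proof: Consider one iteration, and let $\lambda\ge0$ be the maximum in line 3. Then $\Delta^{\overline{B_i}}f(P)\le\lambda|\overline{B_i}|$ for all $i$. By monotonicity and Lemma 3.1,

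$$f(O)-f(P)\le\Delta^Of(P)\le\lambda\tau k.$$

The iteration gains $\lambda|Q|$, so

$$f(O)-f(P\cup Q)\le\Big(1-\frac{|Q|}{\tau k}\Big)(f(O)-f(P))\le e^{-|Q|/(\tau k)}(f(O)-f(P)). \tag{2}$$

At termination, $k-b<|P|\le k$. Iterating (2) and using $f(\varnothing)\ge0$ proves the claim. ∎

**3.5 Theorem** *Let $\rho\ge1$ and $\varepsilon\in(0,1)$. For monotone nonnegative $f$ with $\rho(f)\le\rho$, problem (1) has a deterministic $(1-e^{-1/\rho}-\varepsilon)$-approximation that uses $n^{O(\rho^2/\varepsilon^2)}$ time and oracle calls.*

*In particular, for fixed $d\ge2$ and $\varepsilon$, there is a polynomial-time $(1-e^{-2/d}-\varepsilon)$-approximation when $d(f)\le d$.*

Proof: Put $L:=\lceil2/\varepsilon\rceil$ and $b:=2h^2L$, with $h$ as in Lemma 3.3. If $k<bL$, enumerate all feasible sets. Otherwise run Algorithm 1. With $\tau=\rho+\frac1L$,

$$\frac{k-b}{\tau k}\ge\frac{1-1/L}{\rho+1/L}\ge\frac1\rho-\frac2L\ge\frac1\rho-\varepsilon.$$

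The function $x\mapsto1-e^{-x}$ is increasing and 1-Lipschitz on $\mathbf R_+$. So the claim follows from Lemma 3.3 and Proposition 3.4. ∎

The algorithm does not need to know $G_f$. On the other hand, the exponent of its running time depends on $d$, unlike that of [FI14].

## 4 Hardness of Approximation

The exponent $2/d$ has a simple meaning. In a graph of maximum degree $d$, a set of $k$ vertices may induce $dk/2$ edges, while a tree on $k$ vertices has about $k$. We make it hard to do better than trees. We then attach sets to the edges, so that a $2/d$-fraction of the intended number of edges covers only a $(1-e^{-2/d})$-fraction of a universe.

### 4.1 Random Splitting

**4.1 Definition (Random Splitting)** *Let $H$ be a loopless multigraph in which each vertex $x$ has degree $d_xn_x$, with $d_x,n_x\in\mathbf N$. Replace $x$ by a cloud $V_x$ of $n_x$ vertices with $d_x$ slots each. Assign the edge ends at $x$ to these slots by a uniformly random bijection, independently for each $x$. Call the resulting multigraph $H^*$.*

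We identify the edges of $H^*$ with those of $H$. For a set $S$ of vertices of $H^*$, put

$$s_x:=\frac{|S\cap V_x|}{n_x},\qquad\mu(S):=\sum_{xy\text{ edge of }H}s_xs_y.$$

For a fixed set $S$, the expected number of induced edges is $\mu(S)$. A set chosen after seeing $H^*$ can induce about $|S|$ edges by being connected, even if $\mu(S)$ is tiny. The next lemma shows that it cannot induce many more.

**4.2 Lemma** *Suppose $d_x\le D$ for all $x$. Let $k,r\in\mathbf N$ and $\mu>0$. The probability that some vertex set $S$ of $H^*$ satisfies*

$$|S|\le k,\qquad\mu(S)\le\mu,\qquad|E(S)|\ge|S|+r \tag{3}$$

*is at most*

$$e^{(D+1)k}\Big(\frac{e\mu}{r}\Big)^r\prod_x(n_x+1).$$

Proof: Deleting from $S$ a component of $H^*[S]$ that is a tree preserves (3). So we may assume that every component contains a cycle, possibly of length two. Then the vertices of $S$ can be assigned pairwise distinct incident edges of $E(S)$: in each component, orient one cycle cyclically and a forest containing the other vertices towards that cycle.

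Let $k_x:=|S\cap V_x|$. Let $F_x$ be the set of the $k_x$ edges assigned to $S\cap V_x$; in $H$, these are incident with $x$. By (3), there is a set $R$ of $r$ further edges in $E(S)$. Call $(S,(F_x)_x,R)$ a *witness*.

The vector $(k_x)_x$ determines $|S|$, all $s_x$, and $\mu(S)$. Fix a vector for which $|S|\le k$ and $\mu(S)\le\mu$. We bound the expected number of witnesses with this vector.

For fixed $S$, any $j$ given edge ends at $x$ all land in $S$ with probability at most $s_x^j$, since slots are drawn without replacement. Hence a given set $F$ of edges lies in $E(S)$ with probability at most $\prod_{xy\in F}s_xs_y$.

Put $A_x:=\sum_{xy}s_y$, where the sum is over the edges of $H$ at $x$. Recall that the $j$th elementary symmetric polynomial of nonnegative numbers with sum $z$ is at most $z^j/j!$. Summing over $S$, the sets $F_x$ and $R$, the expected number of witnesses is therefore at most

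$$\frac{\mu^r}{r!}\prod_x\binom{n_x}{k_x}\frac{(s_xA_x)^{k_x}}{k_x!}
\le\frac{\mu^r}{r!}\prod_x\frac{k_x^{k_x}}{k_x!}\cdot\frac{A_x^{k_x}}{k_x!}
\le\Big(\frac{e\mu}r\Big)^r\exp\Big(\sum_x(k_x+A_x)\Big).$$

Finally, $\sum_xk_x\le k$ and

$$\sum_xA_x=\sum_yd_yn_ys_y=\sum_yd_yk_y\le Dk.$$

There are at most $\prod_x(n_x+1)$ vectors $(k_x)_x$, which proves the lemma. ∎

The factor $e^{(D+1)k}$ does not depend on how small the fractions $s_x$ are. This allows us to use games whose alphabets are arbitrarily large compared with $1/\delta$.

### 4.2 The Reduction

**4.3 Proposition** *Assume $(\mathrm H_\ell)$. Fix $d_1,d_2\in\mathbf N$ and $\varepsilon\in(0,1)$, and put*

$$\alpha:=\frac1{d_1}+\frac\ell{d_2}.$$

*There is a randomized polynomial-time reduction from an $\mathtt{NP}$-hard promise problem to instances $(f,k)$ of (1) with the following properties.*

1. *The function $f$ is monotone, nonnegative and computable in polynomial time. The graph $G_f$ is bipartite, with degrees at most $d_1$ on one side and at most $d_2$ on the other.*
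2. *For a yes-instance, the optimum is at least $1-\varepsilon$.*
3. *For a no-instance, the optimum is at most $1-e^{-\alpha}+\varepsilon$ with probability at least $\frac56$.*

Proof: *Parameters.* Let $D:=\max\{d_1,d_2\}$. Choose an integer $q\ge2$ and $\eta>0$ with

$$1-\Big(1-\frac1q\Big)^{q(\alpha+\eta)}\le1-e^{-\alpha}+\frac\varepsilon3. \tag{4}$$

Put $T:=3qD\alpha/\varepsilon$. Choose $\delta>0$ so small that

$$2\delta\le\varepsilon,\qquad q^2T^2\delta\le\frac\varepsilon3,\qquad\eta\ln\frac{\eta}{eT^2\delta}\ge(D+1)\alpha+3. \tag{5}$$

Take a game from $(\mathrm H_\ell)$ for this $\delta$, and delete its isolated vertices. Let $M$ be a positive multiple of $d_1d_2$ with $2|\Sigma|\ln(M+1)\le M$. Replace each constraint by $M$ parallel copies, which does not change the value. From now on, $\mathcal C$ is the resulting set of constraints, $m:=|\mathcal C|$, and $\deg$ refers to $\mathcal C$.

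*The ground set.* Let $H$ have vertex set $(U\times\Sigma)\cup(W\times\Sigma')$ and edge set $\mathcal C\times\Sigma$. For $c=uw$, the edge $(c,a)$ joins $(u,a)$ and $(w,\pi_c(a))$. Thus $(u,a)$ has degree $\deg u$, and $(w,a')$ has degree $\ell\deg w$.

Split $H$ randomly, with $d_x=d_1$ on $U\times\Sigma$ and $d_x=d_2$ on $W\times\Sigma'$. Let $V$ be the vertex set of $H^*$, and let $k:=\alpha m$, which is an integer.

*The function.* Consider the following experiment.

- Draw $w\in W$ with probability $\deg(w)/m$.
- Independently for each $i\in[q]$, draw a uniform constraint $c_i=u_iw$ at $w$, and then a uniform constraint $c_i'$ at $u_i$.
- Independently, draw a uniform map $\xi\colon\Sigma'\to[q]$.

Each $c_i$ and each $c_i'$ is uniformly distributed on $\mathcal C$. For $F\subseteq\mathcal C\times\Sigma$, define

$$\Lambda_i:=\{\pi_{c_i}(a)\mid(c_i',a)\in F\},$$

$$\operatorname{cov}(F):=\mathbf P\big[\xi(a')=i\text{ for some }i\in[q]\text{ and }a'\in\Lambda_i\big].$$

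This is a weighted coverage function on the outcomes of the experiment. It is therefore monotone and submodular. Since $q$ and the alphabets are constant, there are polynomially many outcomes. Put

$$f(S):=\operatorname{cov}(E(S)),$$

where $E(S)$ is taken in $H^*$.

*Property 1.* Only the claim about $G_f$ needs an argument. Let $v,v'$ be distinct and nonadjacent in $H^*$, and let $A\subseteq V\setminus\{v,v'\}$. Adding $v$ to $A$ creates the same new edges as adding it to $A\cup\{v'\}$. Since $E(A)\subseteq E(A\cup\{v'\})$ and $\operatorname{cov}$ is submodular, $\Delta^vf(A\cup\{v'\})\le\Delta^vf(A)$. So every pair adjacent in $G_f$ is adjacent in $H^*$.

*Property 2.* Let $\varphi$ satisfy at least a $(1-\delta)$-fraction of the constraints. Let $S$ be the union of the clouds of all $(z,\varphi(z))$ with $z\in U\cup W$. Then

$$|S|=\frac m{d_1}+\frac{\ell m}{d_2}=k.$$

The index $i:=\xi(\varphi(w))$ is independent of the constraints drawn. So with probability at least $1-2\delta$, both $c_i$ and $c_i'$ are satisfied. In that case $(c_i',\varphi(u_i))\in E(S)$ and $\varphi(w)=\pi_{c_i}(\varphi(u_i))\in\Lambda_i$. Hence $f(S)\ge1-2\delta\ge1-\varepsilon$.

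*Property 3.* Suppose that the game has value at most $\delta$. Let $y$ be any nonnegative function on the vertices of $H$ with $\sum_ay_{(z,a)}\le T$ for all $z\in U\cup W$. Label the vertices $z$ independently, giving $z$ the label $a$ with probability at least $y_{(z,a)}/T$. The expected fraction of satisfied constraints is at most $\delta$, so

$$\frac1m\sum_{c=uw\in\mathcal C}\ \sum_{a\in\Sigma}y_{(u,a)}\,y_{(w,\pi_c(a))}\le T^2\delta. \tag{6}$$

We apply Lemma 4.2 with $\mu:=T^2\delta m$ and $r:=\lceil\eta m\rceil$. Every degree in $H$ is a multiple of $M$. If $x$ has degree $jM$, then $n_x+1\le jM+1\le(M+1)^j$. The degrees in $H$ sum to $2m|\Sigma|$, so

$$\prod_x(n_x+1)\le(M+1)^{2m|\Sigma|/M}\le e^m.$$

By (5), the probability in Lemma 4.2 is at most

$$e^{(D+1)\alpha m}\Big(\frac{eT^2\delta}\eta\Big)^{\eta m}e^m\le e^{-2m}<\frac16.$$

Assume from now on that no set satisfies (3). Let $S\subseteq V$ with $|S|\le k$. We bound $f(S)$ in three steps.

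*Step 1: removing heavy vertices.* Call $t_z:=\sum_as_{(z,a)}$ the *load* of $z\in U\cup W$, and call $z$ *heavy* if $t_z>T$. Every cloud belonging to $z$ has at least $\deg(z)/D$ vertices. Hence $\sum_zt_z\deg z\le Dk$, and at most a $(D\alpha/T)$-fraction of the constraints have a heavy end.

Delete from $S$ all clouds belonging to heavy vertices. The sets $\Lambda_i$ can change only if some $c_i'$ has a heavy end. So $f(S)$ decreases by at most $qD\alpha/T=\varepsilon/3$. We continue with the reduced set $S$, in which all loads are at most $T$.

*Step 2: few edges are induced.* By (6) with $y=s$, we have $\mu(S)\le\mu$. Since (3) fails,

$$|E(S)|\le k+r-1\le(\alpha+\eta)m. \tag{7}$$

*Step 3: the sets $\Lambda_i$ rarely intersect.* Take $F=E(S)$. At most $d_1|S\cap V_{(u,a)}|=s_{(u,a)}\deg u$ edges of $F$ meet the cloud of $(u,a)$. So, given $c_i=uw$, the event $(c_i',a)\in F$ has probability at most $s_{(u,a)}$. Consequently,

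$$\mathbf P[a'\in\Lambda_i\mid w]\le y_{(w,a')}:=\frac1{\deg w}\sum_{c=uw}\ \sum_{a\in\pi_c^{-1}(a')}s_{(u,a)},$$

where the outer sum is over the constraints at $w$. We have $\sum_{a'}y_{(w,a')}\le T$. Complete $y$ by setting $y_{(u,a)}:=s_{(u,a)}$.

Given $w$, the sets $\Lambda_i$ are independent. For $i\ne j$, therefore,

$$\mathbf P[\Lambda_i\cap\Lambda_j\ne\varnothing]\le\sum_w\frac{\deg w}m\sum_{a'}y_{(w,a')}^2=\frac1m\sum_{c=uw\in\mathcal C}\sum_ay_{(u,a)}\,y_{(w,\pi_c(a))}\overset{(6)}\le T^2\delta.$$

To conclude, put $Z:=\sum_i|\Lambda_i|$. Each $c_i'$ is uniform, so (7) gives $\mathbf E[Z]\le q(\alpha+\eta)$. If the sets $\Lambda_i$ are pairwise disjoint, the event defining $\operatorname{cov}$ has probability exactly $1-(1-\frac1q)^Z$ over the choice of $\xi$. This expression is increasing and concave in $Z$. By Step 3, Jensen's inequality, (4) and (5),

$$f(S)\le q^2T^2\delta+1-\Big(1-\frac1q\Big)^{q(\alpha+\eta)}\le1-e^{-\alpha}+\frac{2\varepsilon}3.$$

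Adding the loss from Step 1 completes the proof. ∎

**4.4 Theorem** *Assume $\mathtt{NP}\not\subseteq\mathtt{BPP}$ and let $\varepsilon>0$. For (1) with monotone nonnegative $f$, no polynomial-time algorithm, even a randomized one, has ratio*

1. *$1-e^{-1/\rho}+\varepsilon$ on all $f$ with $\rho(f)\le\rho$, for any fixed $\rho\in\mathbf N$;*
2. *$1-e^{-3/d}+\varepsilon$ on all $f$ with $d(f)\le d$, for any fixed integer $d\ge3$;*
3. *$1-e^{-2/d}+\varepsilon$ on all $f$ with $d(f)\le d$, for any fixed integer $d\ge2$, provided that the Unique Games Conjecture holds.*

Proof: Apply Proposition 4.3 with an error much smaller than $\varepsilon$. An algorithm whose ratio exceeds $1-e^{-\alpha}$ by $\varepsilon/2$ distinguishes yes-instances from no-instances, since we can evaluate its output. If the algorithm is randomized, we repeat it and keep the best output. It remains to choose the parameters.

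For 1, take $\ell=2$, which Theorem 2.5 permits, together with $d_1=\rho$ and $d_2\ge4/\varepsilon$. Then $\alpha\le\frac1\rho+\frac\varepsilon2$. Every edge of $G_f$ has an end on the side where degrees are at most $\rho$, so $\rho(f)\le\rho$.

For 2, take $\ell=2$ and $d_1=d_2=d$. For 3, take $\ell=1$ and $d_1=d_2=d$. ∎

Parts 1 and 3 match Theorem 3.5.

### 4.3 Dense Subgraphs of Bounded Degree

The $k$-Dense Subgraph problem asks for $k$ vertices of a simple graph that induce as many edges as possible (see [Hau15, Problem 3.6]). It is the case $f(S)=|E(S)|$ of (1), and $G_f$ is the graph itself.

The *expansion* of a vertex set is the number of edges leaving it, divided by the sum of its degrees. The Small-Set Expansion Hypothesis [RS10] states that for every $\delta>0$ there is $\beta>0$ such that the following cases are $\mathtt{NP}$-hard to distinguish for a regular graph on $N$ vertices:

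- some set of $\beta N$ vertices has expansion at most $\delta$;
- every set of $\beta N$ vertices has expansion at least $1-\delta$.

**4.5 Theorem** *Fix an integer $d\ge2$ and $\varepsilon>0$. On graphs of maximum degree at most $d$, $k$-Dense Subgraph has a polynomial-time $(\frac2d-\varepsilon)$-approximation. If the Small-Set Expansion Hypothesis holds and $\mathtt{NP}\not\subseteq\mathtt{BPP}$, it has no polynomial-time $(\frac2d+\varepsilon)$-approximation.*

Proof: The algorithm is the folklore spanning tree bound. For each component and each possible size $j$, compute a best $j$-subset by enumeration if $j<1/\varepsilon$. Otherwise take a connected $j$-subset. It has at least $(1-\varepsilon)j$ edges, while no $j$-subset has more than $dj/2$. Combine these candidates optimally by dynamic programming over the components.

For hardness, let $\eta>0$ be small. Choose $\delta\le\eta$ with

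$$\eta\ln\frac{\eta}{16e\delta d}\ge d+4.$$

Take an instance for this $\delta$. We may assume $\beta N\ge4$. Replace each edge by the same number of parallel copies, so that the resulting multigraph $H$ has degree $dn_0$ for an integer $n_0$ with

$$\ln(n_0+1)\le\beta n_0,\qquad5d^2\le\eta\beta n_0.$$

Split $H$ randomly with all $d_x=d$, and put $k:=\beta Nn_0$. Output $H^*$, keeping one edge from each class of parallel edges.

In the first case, the clouds of the set of small expansion consist of $k$ vertices. They induce at least $(1-\eta)dk/2$ edges of $H^*$. The multigraph $H$ has at most $N(dn_0)^2/2$ pairs of parallel edges, and each pair stays parallel with probability at most $n_0^{-2}$. By Markov's inequality, with probability at least $\frac9{10}$ we discard at most $5Nd^2\le\eta k$ edges.

In the second case, any set of at most $\beta N$ vertices of $H$ induces at most $\delta dk/2$ edges. Let $S$ be a set of at most $k$ vertices of $H^*$, so that $\sum_xs_x\le\beta N$. Let $X$ contain each vertex $x$ of $H$ independently with probability $s_x/4$. Given that $X$ contains both ends of an edge, Markov's inequality shows that $|X|\le2+\beta N/2\le\beta N$ with probability at least $\frac12$. Hence

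$$\frac{\mu(S)}{32}\le\mathbf E\big[|E(X)|\cdot\mathbb 1_{\{|X|\le\beta N\}}\big]\le\frac{\delta dk}2.$$

Apply Lemma 4.2 with $\mu=16\delta dk$ and $r=\lceil\eta k\rceil$, and note that $(n_0+1)^N\le e^k$. With probability at least $1-e^{-2k}$, every set of $k$ vertices induces at most $(1+\eta)k$ edges.

The ratio between the two cases tends to $2/d$ as $\eta\to0$. ∎

**4.6 Remark (Open Problems)** Our reductions are randomized, and we do not know how to derandomize Lemma 4.2. For $d\ge3$, we also do not know whether exceeding $1-e^{-2/d}$ requires superpolynomially many value queries when computation is free. Finally, Theorem 4.4 applies to matroid constraints as well, where [FI14] gives the ratio $\frac1{d+2}$. Under the Unique Games Conjecture, a gap of a factor $2+o(1)$ remains there as $d\to\infty$.

## A Knapsack Constraints

Let $g$ be modular with positive element costs, and consider $\max_{g(S)\le k}f(S)$. Throughout this appendix, $d\ge2$ and $d(f)\le d$. For $L\in\mathbf N$, put

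$$b:=(d+1)^{L^2},\qquad\tau:=\frac d2\Big(1+\frac2L\Big).$$

We first prove a weighted version of Lemma 3.3. We then combine it with partial enumeration, as [Svi04] does for submodular functions.

**A.1 Lemma** *Every $O\subseteq V$ has a linear order and a partition $B_1,\dots,B_p$ such that $|\overline{B_i}|\le b$ for all $i$ and $\sum_ig(\overline{B_i})\le\tau g(O)$.*

Proof: Order $O$ by nondecreasing cost. For $\theta\ge0$, let $O_\theta:=\{u\in O\mid g(u)>\theta\}$.

Build a forest by inserting the elements from last to first. Join each new element by one edge of $G_f$ to every existing component in which it has a neighbor. For every $\theta$, the restriction of this forest to $O_\theta$ has the same components as $G_f[O_\theta]$.

Root each tree and draw a uniform residue $j$ modulo $L^2$. Delete every forest edge whose lower end has depth congruent to $j$. Let $B_1,\dots,B_p$ be the resulting components. Each has height less than $L^2$, so $|\overline{B_i}|\le b$.

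Call an edge of $G_f[O]$ *cut* if its ends lie in different parts. Suppose $v\in O_\theta$ lies in $\overline{B_i}\setminus B_i$. Then $v$ has a later neighbor in $B_i$, which also lies in $O_\theta$. Hence

$$\sum_i|\overline{B_i}\cap O_\theta|\le|O_\theta|+|\{\text{cut edges of }G_f[O_\theta]\}|. \tag{8}$$

Consider the expected contribution of a component $C$ of $G_f[O_\theta]$ to the right side.

If $|C|\le L$, the ends of each edge in $C$ are joined by fewer than $L$ forest edges. So the edge is cut with probability at most $1/L$, and the contribution is at most $|C|+\frac{d|C|}{2L}\le\tau|C|$.

If $|C|>L$, each of the $|C|-1$ forest edges in $C$ is cut with probability $L^{-2}$. The contribution is at most

$$|C|+|E(C)|-(|C|-1)+\frac{|C|}{L^2}\le\Big(\frac d2+\frac2L\Big)|C|\le\tau|C|.$$

Integrating (8) over $\theta$ gives $\mathbf E\big[\sum_ig(\overline{B_i})\big]\le\tau g(O)$. Some residue $j$ attains this bound. ∎

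**A.2 Theorem** *Fix an integer $d\ge2$ and $\varepsilon>0$. Maximizing a monotone nonnegative $f$ with $d(f)\le d$ under a knapsack constraint with positive costs has a deterministic polynomial-time $(1-e^{-2/d}-\varepsilon)$-approximation.*

Proof: Put $t:=(d+1)bL$. The algorithm tries every set $Z$ with $|Z|\le t$ and every element cost $\gamma$. Starting from $P=Z$, it repeatedly adds a batch $Q$ that maximizes $\Delta^Qf(P)/g(Q)$. Here $Q$ ranges over the nonempty sets of at most $b$ elements outside $P$, each of cost at most $\gamma$. A run ends when no such element remains. The output is the best feasible set seen at any time.

Let $O$ be optimal. We may assume $|O|>t$, since otherwise $O$ is enumerated. Let $Y$ consist of $t$ most expensive elements of $O$, and let $\gamma$ be the smallest cost in $Y$.

We first make room for the last batch. Order $O$ arbitrarily, and let $R$ be a uniformly random $b$-subset of $Y$. By monotonicity and Proposition 2.3,

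$$f(O\setminus R)\ge f(\varnothing)+\sum_{u\in O:\ \overline{\{u\}}\cap R=\varnothing}\Delta^uf(O_{<u}).$$

Each $\overline{\{u\}}$ meets $R$ with probability at most $(d+1)b/t=1/L$. So we can fix $R$ with $f(O\setminus R)\ge(1-\frac1L)f(O)$.

Put $Z:=Y\setminus R$ and $O':=O\setminus Y$. Follow the run for $(Z,\gamma)$ until the added cost first reaches $g(O')$. This happens because all elements of $O'$ are eligible. The last batch costs at most $b\gamma\le g(R)$, so the current set is still feasible.

Consider an iteration up to this point, with best quotient $\lambda$. Since $Z\subseteq P$, Lemmas 3.1 and A.1 applied to $O'$ give

$$f(O\setminus R)-f(P)\le\Delta^{O'}f(P)\le\lambda\tau g(O').$$

As in (2), while the left side is positive, adding $Q$ multiplies it by at most $\exp\big(-g(Q)/(\tau g(O'))\big)$. So the algorithm sees a feasible set of value at least

$$(1-e^{-1/\tau})\Big(1-\frac1L\Big)f(O).$$

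Since $\tau\to d/2$ as $L\to\infty$, a sufficiently large constant $L$ proves the claim. ∎

A cardinality constraint is a special knapsack constraint. So this ratio is best possible under the assumptions of Theorem 4.4, part 3.
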